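# Sharp Convergence Exponents of the Inertial Extragradient Method for Smooth and Piecewise Smooth Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** On monotone Lipschitz problems, the worst-case residual of the extragradient method has order $n^{-1/2}$, but the standard finite-dimensional examples showing this change with $n$. We determine the exponent for a fixed problem with regular data, assuming no error bound, strong monotonicity or nonsingularity. For every solvable equation in $\mathbb R^d$ with a monotone Lipschitz operator of class $C^\infty$, the last iterate has residual $O(n^{-\gamma})$ for each $\gamma<11/12$. For solvable variational inequalities on polyhedra with a monotone, Lipschitz, piecewise $C^\infty$ operator, the same holds for each $\gamma<3/4$. Both exponents are optimal, already in $\mathbb R^3$. They also govern the best iterate of the relaxed inertial extragradient method for monotone Lipschitz-type equilibrium problems with a smooth, respectively piecewise smooth, resolvent. Here the stepsizes stay in a compact part of the usual range, and the inertial terms are summable and $O(1/n)$. No such choice of inertia improves either exponent. The upper bounds extend to Hilbert spaces under a closed range condition at a solution, together with bounded derivatives or norm convergence in the smooth case. They fail for pseudomonotone operators.

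**Keywords:** equilibrium problem; Lipschitz-type condition; extragradient method; inertial term; last-iterate rate; variational inequality problems; fixed point problems

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ satisfy $f(x,x)=0$ on $\mathcal K$. The equilibrium problem [1] is:

$$\text{Find } q^*\in\mathcal K \text{ such that } f(q^*,y)\ge 0\quad\text{for all } y\in\mathcal K. \tag{1}$$

The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for an operator $F$. For this problem, Korpelevich's extragradient method [2] reads

$$v_n=P_{\mathcal K}(u_n-\lambda F(u_n)),\qquad u_{n+1}=P_{\mathcal K}(u_n-\lambda F(v_n)). \tag{2}$$

The method was extended to (1) in [3] and given an inertial term in [4]. Wairojjana, Rehman, Argyros and Pakkaranang [5] added a relaxation and a shorter second step. They studied weak convergence and reported faster numerical behaviour, but gave no rate. Formula (29) of [5] also asserts that $\sum\|u_n-u_{n-1}\|<\infty$. This does not follow from the inertial safeguard used there. It does raise a basic question, because for (2) on a monotone problem it would mean a residual of order $o(1/n)$. How fast do these methods converge on a given problem with regular data?

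Golowich et al. [6] proved that the last iterate of (2) has worst-case residual $\Theta(n^{-1/2})$ on unconstrained monotone problems with Lipschitz operator and Jacobian. The upper bound was extended to all monotone Lipschitz operators in [7] and to constraints in [8]; see also [9,10]. The lower bound in [6] is a linear problem chosen after $n$ is known. For averaged iterations, Davis and Yin [11] proved the rate $o(n^{-1/2})$ and showed that its exponent is optimal in infinite dimension. Better rates are known under error bounds [12,13], which smooth operators need not satisfy. One can also change the method, by anchoring [14] or, for biaffine problems, by special stepsize schedules [15]. We know of no earlier exponent above $1/2$ for (2) on general smooth monotone problems.

The table gives, for each class of solvable monotone Lipschitz problems in $\mathbb R^d$ with $d\ge3$, the supremum of the numbers $\gamma$ such that (2) has residual $O(n^{-\gamma})$ on every problem of the class, for every $\lambda\in(0,1/L)$. Here $L$ is the Lipschitz constant, and the implied constant may depend on the problem, the stepsize and the starting point.

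| Operator | Feasible set | Exponent | Upper bound | Lower bound |
|---|---|---|---|---|
| Lipschitz | closed convex | $1/2$ | [7,8] | Example 1 |
| piecewise $C^\infty$ | polyhedron | $3/4$ | Corollary 2 | Theorem 3 |
| $C^\infty$ | $\mathbb R^d$ | $11/12$ | Corollary 2 | Theorem 3 |

The exponent $11/12$ also holds with smooth constraints when the limit is strictly complementary. Theorem 2 gives both exponents for the best iterate of the inertial scheme of [5] in Hilbert space, under the parameter conditions of Algorithm 1 and regularity conditions on the resolvent. Theorem 3 applies to every admissible choice of inertia. In particular, the iterates can have infinite length on a $C^\infty$ monotone problem.

The proof shows that a slowly converging orbit must rotate with very little damping. Monotonicity carries this rotation to the derivative at a solution, where it is impossible. This uses the notion of angle-boundedness [16], and an elementary rigidity estimate in the spirit of Korn's inequality and the transportation formula of [17]. For linear iterations, the corresponding $O(1/n)$ estimate belongs to the theory of Ritt operators [18].

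Section 2 collects definitions and known facts. Section 3 presents the method and proves the upper bounds. Section 4 treats explicit constraints, variational inequalities and fixed point problems. Section 5 proves that the exponents are optimal.

## 2. Preliminaries

We write $EP(f,\mathcal K)$ for the solution set of (1), and $B_R$ for the closed ball of radius $R$ about the origin. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on iteration indices or on the points being estimated.

We assume that $EP(f,\mathcal K)\neq\emptyset$ and that:

- **(Ψ1)** $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in\mathcal K$;
- **(Ψ2)** the Lipschitz-type condition [19] holds: there are $c_1,c_2>0$ with
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\text{for all }x,y,z\in\mathcal E;$$
- **(Ψ3)** $f(\cdot,y)$ is upper semicontinuous on $\mathcal K$ for each $y\in\mathcal K$;
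- **(Ψ4)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in\mathcal E$.

A mapping $T:\mathcal E\to\mathcal E$, with displacement $G=I-T$, is *averaged* if for some $\nu>0$

$$\|Tx-Ty\|^2\le\|x-y\|^2-\nu\|Gx-Gy\|^2\quad\text{for all }x,y.$$

We call $\Gamma(x,y)=\langle Gx-Gy,x-y\rangle$ the *gap* between $x$ and $y$. Expanding $\|Tx-Ty\|^2$ gives

$$\|Gx-Gy\|^2\le2\Gamma(x,y)\le(1+1/\nu)\big(\|x-y\|^2-\|Tx-Ty\|^2\big). \tag{3}$$

A continuous mapping is *piecewise $C^k$ at $q$* if there are finitely many $C^k$ mappings on a neighbourhood of $q$, its *pieces*, such that it agrees with one of them at each point of that neighbourhood. We say that $T$ is *$k$-regular* at a fixed point $q^*$ if $G$ is piecewise $C^k$ at $q^*$ and the derivative of each piece at $q^*$ has closed range. The range condition is automatic in finite dimension.

**Lemma 1** ([1,20]). *For every $x\in\mathcal E$ there is a unique $Jx\in\mathcal K$ such that $f(Jx,y)\ge\langle x-Jx,y-Jx\rangle$ for all $y\in\mathcal K$. The resolvent $J$ is averaged with $\nu=1$, and its fixed point set is $EP(f,\mathcal K)$.*

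**Lemma 2** (Remez inequality [21]). *Given $k$ and $\vartheta>0$, there is $C$ with the following property. If $D\subset\mathbb R^2$ is a convex body, $E\subset D$ has measure at least $\vartheta|D|$, and $P$ is a polynomial of degree at most $k$, then $\sup_D|P|\le C\sup_E|P|$.*

The next two facts are standard; for the first, compare [22].

**Lemma 3.** *Let $\Phi$ be piecewise $C^k$ at $q\in D$, where $D$ is convex and has nonempty interior in its closed affine hull. One can delete pieces so that the remaining ones still represent $\Phi$ on $D$ near $q$, and each of them agrees with $\Phi$ on relatively open subsets of $D$ arbitrarily close to $q$.*

**Proof.** Let $O_i$ be the interior, in the closed affine hull, of $\{x\in D:\Phi(x)=\Phi_i(x)\}$. Near $q$, these finitely many coincidence sets are closed in $D$ and cover it, so $\bigcup O_i$ is dense there. Hence each point of $D$ near $q$ lies in some $\overline{O_i}$, and $\Phi=\Phi_i$ at that point. Delete the pieces with $q\notin\overline{O_i}$. □

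**Lemma 4.** *Let $A$ be a bounded linear operator with closed range such that $\|Ax\|^2\le2\langle Ax,x\rangle$ for all $x$. Then $|\langle Ax,y\rangle|\le C(\langle Ax,x\rangle+\langle Ay,y\rangle)$ for all $x,y$.*

**Proof.** If $A\xi=0$, then $\langle Ax,x+t\xi\rangle\ge0$ for all real $t$, so $Ax\perp\ker A$. Let $P$ be the projector onto $(\ker A)^\perp$. Since the range is closed, $\|Py\|\le C\|Ay\|$. Thus $|\langle Ax,y\rangle|=|\langle Ax,Py\rangle|\le C\|Ax\|\|Ay\|$, and the claim follows. □

## 3. The Inertial Extragradient Method and Its Convergence Analysis

We study the iteration of [5] with the following parameters.

**Algorithm 1** (Relaxed inertial extragradient method)

**Initialization:** Choose $u_{-1},u_0\in\mathcal E$, $\mu,\beta\in(0,1]$, $\theta\in[0,1)$ and $0<\underline\lambda\le\overline\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$. Choose $\epsilon_n\ge0$ with $\sum\epsilon_n<\infty$ and $\epsilon_n=O(1/n)$.

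**Step 1:** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put $\rho_n=u_n+\theta_n(u_n-u_{n-1})$.

**Step 2:** Choose $\lambda_n\in[\underline\lambda,\overline\lambda]$ and compute

$$v_n=\arg\min_{y\in\mathcal K}\{\lambda_nf(\rho_n,y)+\tfrac12\|\rho_n-y\|^2\},\qquad z_n=\arg\min_{y\in\mathcal K}\{\mu\lambda_nf(v_n,y)+\tfrac12\|\rho_n-y\|^2\}.$$

**Step 3:** Choose $\beta_n\in[\beta,1]$, put $u_{n+1}=(1-\beta_n)\rho_n+\beta_nz_n$, and return to Step 1 with $n+1$.

**Remark 1.** The choices in Steps 1–3 may be adaptive. The convergence argument in [5] uses two-sided bounds on $\lambda_n$ of the above kind. The explicit stepsize formula given there does not enforce the lower bound, so we impose the bounds directly. The condition $\epsilon_n=O(1/n)$ holds for every nonincreasing summable sequence.

Put

$$s_n^2=\|\rho_n-v_n\|^2+\|z_n-v_n\|^2,\qquad g_n=\frac{\rho_n-z_n}{\mu\lambda_n},\qquad\alpha_n=\beta_n\mu\lambda_n.$$

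Then $u_{n+1}=\rho_n-\alpha_ng_n$ and $\|g_n\|\le Cs_n$. The first two lemmas compare the algorithm with the iteration of $J$. In both, $G=I-J$.

**Lemma 5.** *For every $x\in\mathcal E$,*

$$\Big\langle g_n,\frac{\rho_n+u_{n+1}}2-Jx\Big\rangle\ge\langle Gx,v_n-Jx\rangle+cs_n^2. \tag{4}$$

*Moreover, $\|Gv_n\|\le Cs_n$, $\sum s_n^2<\infty$, and $\|u_{n+1}-q\|\le\|\rho_n-q\|$ for every solution $q$. The sequence $\{u_n\}$ converges weakly to a solution.*

**Proof.** Let $p=Jx$. The optimality of $z_n$, (Ψ1) and Lemma 1 give

$$\langle g_n,p-z_n\rangle+f(v_n,z_n)\le f(v_n,p)\le-f(p,v_n)\le\langle Gx,p-v_n\rangle.$$

The optimality of $v_n$ gives $\lambda_n(f(\rho_n,z_n)-f(\rho_n,v_n))\ge\langle\rho_n-v_n,z_n-v_n\rangle$. By (Ψ2),

$$2\lambda_nf(v_n,z_n)\ge(1-2c_1\lambda_n)\|\rho_n-v_n\|^2+(1-2c_2\lambda_n)\|z_n-v_n\|^2-\|\rho_n-z_n\|^2.$$

Combining these inequalities, we obtain

$$\langle g_n,\rho_n-p\rangle\ge\langle Gx,v_n-p\rangle+cs_n^2+\mu\lambda_n(1-\mu/2)\|g_n\|^2.$$

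The last coefficient is at least $\alpha_n/2$, which proves (4).

For $x=v_n$, (4) yields $\|Gv_n\|^2\le Cs_n(s_n+\|Gv_n\|)$, so $\|Gv_n\|\le Cs_n$. For a solution $x=q$, it yields $\|u_{n+1}-q\|^2\le\|\rho_n-q\|^2-cs_n^2$. Since $\|\rho_n-u_n\|\le\epsilon_n$, the sequence $\|u_n-q\|$ converges and $\sum s_n^2<\infty$. Hence $Gu_n\to0$. The demiclosedness principle and Opial's lemma [23] give weak convergence. □

**Lemma 6.** *For every $n$,*

$$\sum_{i\ge n}s_i^2\le C\Big(s_n^2+\sum_{j\ge0}\|GJ^jv_n\|^2+\sum_{i\ge n}\epsilon_i^2\Big). \tag{5}$$

**Proof.** We absorb the inertia with weights of the type used in [24]. Let $t_i=\theta_i+\theta_i\theta_{i+1}+\cdots$, so that $t_i=\theta_i(1+t_{i+1})\le\theta_i/(1-\theta)$. Put $w_i=u_i+t_i(u_i-u_{i-1})$. Then

$$\|w_i-u_i\|\le C\epsilon_i,\qquad w_{i+1}=w_i-\tilde\alpha_ig_i,\qquad\tilde\alpha_i=(1+t_{i+1})\alpha_i\in[c,C].$$

Let $m_i=(w_i+w_{i+1})/2$ and $\eta_i=\epsilon_i+\epsilon_{i+1}$. The point $m_i$ is within $C\eta_i$ of $(\rho_i+u_{i+1})/2$, and within $C(s_i+\eta_i)$ of $v_i$. Thus (4) and Young's inequality give

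$$\langle g_i-Gx,m_i-Jx\rangle\ge cs_i^2-C(\|Gx\|^2+\eta_i^2). \tag{6}$$

Put $x_j=J^jv_n$ and $h_j=Gx_j$. Let $X(t)$ be the piecewise linear path with $X(j)=x_j$. Let $W(t)$ be the piecewise linear path that starts at $w_n$ and moves from $w_i$ to $w_{i+1}$ in time $\tilde\alpha_i$. At a time when $W$ is on its $i$th segment and $X$ is on its $j$th, we have $\|W-m_i\|\le Cs_i$ and $\|X-Jx_j\|\le\|h_j\|$. By (6) with $x=x_j$,

$$\frac12\frac d{dt}\|W-X\|^2=-\langle g_i-h_j,W-X\rangle\le-\langle g_i,W-m_i\rangle-cs_i^2+C(\|h_j\|^2+\eta_i^2).$$

The first term on the right integrates to zero over each segment of $W$. Integrate over successive segments and use $\|w_n-v_n\|\le C(s_n+\epsilon_n)$ to obtain (5). □

The next lemma says that a monotone mapping with small gaps at the vertices of a triangle is close to an affine mapping with skew matrix. Let $\Delta\subset\mathbb R^2$ be the triangle with vertices $0,e_1,e_2$.

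**Lemma 7.** *Let $H:\Delta\to\mathbb R^2$ be continuous and monotone, with $\langle H(p)-H(p'),p-p'\rangle\le Q$ for all vertices $p,p'$. Let $\Lambda$ be the affine mapping that agrees with $H$ at the vertices, and let $A$ be its matrix. Fix $u\in\Delta$, $\eta\in(0,1]$ and $k\ge2$. Suppose that at each point of $\Delta_\eta=u+\eta(\Delta-u)$, $H$ agrees with one of $m$ mappings $H_i\in C^k(\Delta_\eta)$ satisfying $\|D^kH_i\|\le M$. Then, for some $i$,*

$$\|DH_i(u)-A\|\le C_{k,m}\big(Q\eta^{-2}+M\eta^{k-1}\big).$$

**Proof.** The quadratic form of $A$ takes values in $[0,Q]$ at $e_1$, $e_2$ and $e_1-e_2$. Hence the symmetric part of $A$ has norm at most $CQ$. For $w\in\Delta$ and a vertex $p$, monotonicity gives

$$\langle H(w)-\Lambda(w),p-w\rangle\le\langle A(w-p),w-p\rangle\le CQ.$$

The bound $CQ$ on the left side extends to all $p\in\Delta$ by convexity. Therefore

$$\|H(w)-\Lambda(w)\|\le CQ/\operatorname{dist}(w,\partial\Delta).$$

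The triangle $\Delta_\eta$ contains a disc of radius $\eta/8$ whose distance from $\partial\Delta$ is at least $\eta/8$. Some $H_i$ agrees with $H$ on a fraction at least $1/m$ of this disc. Let $P$ be the Taylor polynomial of $H_i-\Lambda$ at $u$ of degree $k-1$. On that part of the disc, $\|P\|\le C(Q/\eta+M\eta^k)$. By Lemma 2, the same bound holds on $\Delta_\eta$ with a larger constant. Rescaling and the equivalence of norms on polynomials give $\eta\|DP(u)\|\le C(Q/\eta+M\eta^k)$. □

In the next two lemmas, $T=I-G$ is any averaged mapping with $T(0)=0$.

**Lemma 8.** *Let $T$ be $k$-regular at $0$, with $3\le k<\infty$. If $x,y\in B_2$ and all gaps among $0,x,y$ are at most $Q$, then*

$$|\langle Gx,y\rangle|\le CQ^{1-2/k}.$$

*Consequently, if $x,y,z\in B_2$ and all gaps among $0,x,y,z$ are at most $Q$, then*

$$|\langle Gy-Gx,z-x\rangle|\le CQ^{1-2/k}. \tag{7}$$

**Proof.** Since $G$ is bounded on $B_2$, we may assume that $Q$ is positive and small. By Lemma 3 and (3), we may assume that the derivatives $A_i=DG_i(0)$ of the pieces satisfy the hypotheses of Lemma 4.

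Put $Su=u_1x+u_2y$ and $H(u)=S^*G(Su)$. This mapping is monotone, and its gaps at the vertices of $\Delta$ are the gaps among $0,x,y$. Apply Lemma 7 at $u=0$ with $\eta=Q^{1/k}$. For small $Q$, the set $S\Delta_\eta$ lies in a fixed neighbourhood of $0$ on which the pieces have bounded $k$th derivatives. We obtain an index $i$ with

$$|\langle A_ip,p'\rangle-\langle Gp,p'\rangle|\le CQ^{1-2/k}\quad\text{for all }p,p'\in\{x,y\}.$$

Taking $p=p'$ bounds $\langle A_ix,x\rangle$ and $\langle A_iy,y\rangle$ by $CQ^{1-2/k}$. Lemma 4 gives the same bound for $|\langle A_ix,y\rangle|$, and hence for $|\langle Gx,y\rangle|$. Expanding the inner product gives (7). □

When $G$ is smooth, a small triangle can be enlarged before (7) is applied. This step produces the exponent $11/12$.

**Lemma 9.** *Let $k\ge13$. Suppose that $G$ is $C^k$ on the interior of $B_3$ with bounded derivatives up to order $k$, and that $DG(0)$ has closed range. Let $x,y,z\in B_1$, $0<a\le2$ and $\delta\ge0$. Assume that $\|y-x\|,\|z-x\|\le a$, that the gaps between $0$ and each of $x,y,z$ are at most $\delta$, and that the gaps among $x,y,z$ are at most $\delta a^2$. Then*

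$$|\langle Gy-Gx,z-x\rangle|\le Ca\,\delta^{11/12-3/k}. \tag{8}$$

**Proof.** The claim is trivial for $\delta\ge1$, and the case $\delta=0$ follows by a limit. If $a\ge\delta^{1/12}$, it follows from (7) with $Q=4\delta$. So assume $a<\delta^{1/12}<1$, and put

$$\ell=a^{1/2}\delta^{1/24}\in(a,\delta^{1/12}),\qquad e=\frac{y-x}a,\qquad e'=\frac{z-x}a,\qquad\eta=\delta^{1/k}.$$

*Step 1: enlarging the sides.* The function $\sigma(s)=\langle DG(x+se)e,e\rangle$ is nonnegative on $[-1,1]$. Its mean on $[0,a]$ is $\Gamma(x,y)/a^2\le\delta$. Write

$$\sigma(s)=\sum_{j=0}^{11}\sigma_js^j+O(s^{12}).$$

Since $a^{12}\le\delta$, the absolute value of this polynomial has mean at most $C\delta$ on $[0,a]$. Equivalence of norms and the bounds on the derivatives of $G$ give $|\sigma_j|\le C\min\{1,\delta a^{-j}\}$. Odd powers integrate to zero on $[-\ell,\ell]$, so

$$\Gamma(x,x+\ell e)+\Gamma(x,x-\ell e)=\ell\int_{-\ell}^{\ell}\sigma\le C\Big(\ell^{14}+\sum_{j\le10,\ j\text{ even}}|\sigma_j|\ell^{j+2}\Big).$$

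The remainder and the term $j=0$ are at most $C\delta$. For $j\ge2$, the inequality $\min\{1,t\}\le t^{(j+2)/(2j)}$ gives

$$|\sigma_j|\ell^{j+2}\le C\delta^{\frac{j+2}{2j}+\frac{j+2}{24}}=C\delta^{1+\frac{(j-4)(j-6)}{24j}}.$$

This is at most $C\delta$, because no even integer lies strictly between $4$ and $6$. The same argument applies to $e'$. Thus

$$\Gamma(x,x\pm\ell e)\le C\delta,\qquad\Gamma(x,x\pm\ell e')\le C\delta. \tag{9}$$

*Step 2: extending the segment from $0$ to $x$.* The function $\varphi(t)=\langle DG(tx)x,x\rangle$ is nonnegative, and $\int_0^1\varphi=\Gamma(0,x)\le\delta$. On $[1-\eta,1+\eta]$ it is within $C\eta^{k-1}=C\delta/\eta$ of a polynomial of degree $k-2$. Its mean on $[1-\eta,1]$ is at most $\delta/\eta$. Equivalence of norms gives $\varphi\le C\delta/\eta$ on $[1,1+\eta]$. Hence

$$\Gamma(x,x+\eta x)=\eta\int_1^{1+\eta}\varphi\le C\delta. \tag{10}$$

*Step 3: the remaining gaps.* For all $\xi,\zeta\in\mathcal E$, direct expansion gives

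$$\begin{aligned}&\sum_{\pm}\Big[\Gamma(x\pm\xi,x+\zeta)+\frac1\eta\Gamma(x\pm\xi,x-\eta\zeta)\Big]\\&\qquad=\Big(1+\frac1\eta\Big)\sum_\pm\Gamma(x,x\pm\xi)+2\Gamma(x,x+\zeta)+\frac2\eta\Gamma(x,x-\eta\zeta).\end{aligned}$$

The identity holds for any positive value of $\eta$, and all its terms are nonnegative. Use it with $\zeta=-x$ and $\xi\in\{\ell e,\ell e'\}$. Use it again with $\xi=\ell e$, $\zeta=\ell e'$ and $1$ in place of $\eta$. By (9) and (10), all gaps among

$$0,\quad x,\quad x+\ell e,\quad x+\ell e'$$

are at most $Q=C\delta/\eta$.

*Step 4: returning to the small triangle.* Put $Su=\ell(u_1e+u_2e')$ and $H(u)=S^*G(x+Su)$. By Lemma 8, the matrix $A$ of the affine interpolant of $H$ satisfies $\|A\|\le CQ^{1-2/k}\le C\delta^{1-3/k}$. Lemma 7 with $m=1$ then gives $\|DH(u)\|\le C\delta^{1-3/k}$ for every $u\in\Delta$. Finally,

$$|\langle Gy-Gx,z-x\rangle|=\frac a\ell\Big|\Big\langle H\Big(\frac a\ell e_1\Big)-H(0),e_2\Big\rangle\Big|\le C\frac{a^2}{\ell^2}\delta^{1-3/k}=Ca\,\delta^{11/12-3/k}.\qquad\square$$

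**Theorem 1.** *Let $T$ be averaged with fixed point $q^*$, and let $R>0$. The following bounds hold for $x_n=T^nx_0$, uniformly over $n\ge1$ and $\|x_0-q^*\|\le R$.*

*(i) If $5\le k<\infty$ and $T$ is $k$-regular at $q^*$, then $\|x_{n+1}-x_n\|\le Cn^{-3/4+1/k}$.*

*(ii) If $13\le k<\infty$, $T$ is $C^k$ with bounded derivatives up to order $k$ on the open ball of radius $3R$ about $q^*$, and $I-DT(q^*)$ has closed range, then $\|x_{n+1}-x_n\|\le Cn^{-11/12+4/k}$.*

**Proof.** After translating and rescaling, $q^*=0$ and $R=1$. The orbit stays in $B_1$, and $r_n=\|Gx_n\|$ is nonincreasing. Fix a power of two $N$ with $r_N>0$. Summing (3) gives, for every $m\ge0$,

$$\sum_{n\ge0}\Gamma(0,x_n)\le C,\qquad\sum_{n\ge N}\Gamma(x_n,x_{n+m})\le C\min\{mr_N,2\}^2. \tag{11}$$

For $\tau=1,2,4,\dots,N$, define

$$S_\tau=\frac1{N\tau^2}\sum_{n=2N-\tau}^{3N-\tau-1}\|x_n-x_{n+\tau}\|^2.$$

Then $S_1\ge r_{4N}^2$ and $S_N\le4/N^2$. For $\tau\le N/2$, put $d_n=x_n-2x_{n+\tau}+x_{n+2\tau}$. The parallelogram law and nonexpansiveness give

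$$\|x_n-x_{n+2\tau}\|^2+\|d_n\|^2\ge4\|x_{n+\tau}-x_{n+2\tau}\|^2.$$

All averages below are taken over $2N-2\tau\le n<3N-2\tau$, so $n\ge N$. Let $V_\tau$ be the average of $\|d_n\|^2/(4\tau^2)$. Then $S_\tau\le S_{2\tau}+V_\tau$, and therefore

$$r_{4N}^2\le\frac4{N^2}+\sum_{\tau=1,2,4,\dots,N/2}V_\tau. \tag{12}$$

We have two expressions for $d_n$:

$$d_n=\sum_{i=0}^{\tau-1}(Gx_{n+i}-Gx_{n+\tau+i})=(x_n-x_{n+\tau})+(x_{n+2\tau}-x_{n+\tau}). \tag{13}$$

Taking their inner product writes $\|d_n\|^2$ as a sum of $4\tau$ terms $\pm\langle Gy-Gx,z-x\rangle$. In each term $x=x_{n+\tau}$, and $y,z$ are iterates whose indices exceed $n$ by fixed amounts in $[0,2\tau]$.

(i) For each term, (11) shows that the sum of the gaps among $0,x,y,z$ has average at most $C/N$. By (7) and Jensen's inequality,

$$V_\tau\le CN^{-1+2/k}/\tau.$$

The first expression in (13), together with (3) and (11), also gives $V_\tau\le C\tau^2r_N^2/N$. For $A,B>0$, the sum of $\min\{A/\tau,B\tau^2\}$ over powers of two is at most $CA^{2/3}B^{1/3}$. With $\gamma=3/4-1/k$, (12) becomes

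$$r_{4N}^2\le C\big(N^{-2}+N^{-4\gamma/3}r_N^{2/3}\big).$$

Thus $U_N=N^\gamma r_N$ satisfies $U_{4N}^2\le C(1+U_N^{2/3})$, and so is bounded along powers of four. Since $r_n$ is nonincreasing, (i) follows.

(ii) Put $a=\min\{2\tau r_N,2\}$. For each term, let $\delta_n$ be the sum of the three gaps to $0$, plus $a^{-2}$ times the sum of the gaps among $x,y,z$. By (11), the average of $\delta_n$ is at most $C/N$. By (8) and Jensen's inequality,

$$V_\tau\le Cr_NN^{-11/12+3/k}.$$

There are $\log_2N$ values of $\tau$. With $\gamma=11/12-4/k$, (12) gives $r_{4N}^2\le C(N^{-2}+N^{-\gamma}r_N)$. Hence $U_{4N}^2\le C(1+U_N)$, and we conclude as before. □

**Theorem 2.** *Assume (Ψ1)–(Ψ4), let $q^*\in EP(f,\mathcal K)$, and consider any run of Algorithm 1. Define $\gamma^*$ as follows.*

*(i) $\gamma^*=3/4$ if $J$ is $\infty$-regular at $q^*$.*

*(ii) $\gamma^*=11/12$ if $J$ is $C^\infty$ near $q^*$, $I-DJ(q^*)$ has closed range, and one of the following holds: $u_n\to q^*$ in norm, or $J$ is $C^\infty$ on $\mathcal E$ with each derivative bounded on bounded sets.*

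*In either case, for every $\gamma<\gamma^*$,*

$$\sum_{i\ge n}s_i^2=O(n^{1-2\gamma})\qquad\text{and}\qquad\min_{n\le i<2n}\|\rho_i-v_i\|=O(n^{-\gamma}). \tag{14}$$

**Proof.** We may assume $\gamma>1/2$. Take $k$ large enough that the relevant exponent in Theorem 1 is at least $\gamma$. For all large $n$, the points $v_n$ lie in a fixed ball about $q^*$ to which that theorem applies. Indeed, they are bounded, and they converge to $q^*$ if $u_n$ does. By Theorem 1 and Lemma 5,

$$\|GJ^jv_n\|\le C\min\{s_n,(j+1)^{-\gamma}\}.$$

The sum of the squares over $j$ is at most $Cs_n^{2-1/\gamma}$. Writing $E_n=\sum_{i\ge n}s_i^2$, Lemma 6 gives

$$E_n\le C\big(s_n^{2-1/\gamma}+1/n\big).$$

For large $N$, choose $n\in[N,2N)$ with $s_n^2\le E_N/N$. Since $E_{2N}\le E_n$ and $\gamma<1$, the numbers $U_N=N^{2\gamma-1}E_N$ satisfy

$$U_{2N}\le C\big(U_N^{1-1/(2\gamma)}+1\big).$$

They are therefore bounded along powers of two. This proves the first bound in (14), and the second follows from it. □

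## 4. Applications of the Main Results

We first express the regularity of $J$ in terms of the data. Assume (Ψ1)–(Ψ4), and suppose that each $f(x,\cdot)$ is differentiable at $x$, with gradient $F(x)$. Then $F$ is monotone on $\mathcal K$, because $\langle F(x),y-x\rangle\le f(x,y)$. Also $J=(I+F+N_{\mathcal K})^{-1}$, where $N_{\mathcal K}$ is the normal cone.

Let $\mathcal K=\{x:h_i(x)\le0,\ i=1,\dots,m\}$, where $m=0$ is allowed. Let $F$ be piecewise $C^\infty$ at a solution $q^*$, and consider two conditions:

- **(K1)** the $h_i$ are continuous and affine, and the derivative at $q^*$ of each piece of $F$ has closed range;
- **(K2)** $\dim\mathcal E<\infty$, the $h_i$ are convex and $C^\infty$, and the gradients of the constraints active at $q^*$ are linearly independent.

We call $q^*$ *strictly complementary* if its active gradients are linearly independent and all their Lagrange multipliers are positive. Interior solutions have this property.

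**Corollary 1.** *Under (K1) or (K2), the bounds (14) hold for every $\gamma<3/4$. They hold for every $\gamma<11/12$ if, in addition, either*

*(a) $\dim\mathcal E<\infty$, $q^*=\lim u_n$ is strictly complementary, and $F$ is $C^\infty$ near $q^*$; or*

*(b) $\mathcal K=\mathcal E$, $F$ is $C^\infty$ with each derivative bounded on bounded sets, and $DF(q^*)$ has closed range.*

**Proof.** We use the standard active set argument; compare [22,25]. Let $V$ be the linear space parallel to the affine hull of $\mathcal K$. Under (K2), $V=\mathcal E$. By Lemma 3, we may assume that each piece $F_l$ satisfies $\langle DF_l(q^*)\xi,\xi\rangle\ge0$ for $\xi\in V$.

For $x$ near $q^*$, put $p=Jx$. Choose a maximal set $\mathcal I$ of constraints active at $p$ with independent gradients. For some $l$ and some multipliers $\nu_i$,

$$p+F_l(p)+\sum_{i\in\mathcal I}\nu_i\nabla h_i(p)=x,\qquad h_i(p)=0\quad(i\in\mathcal I). \tag{15}$$

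Keep only those pairs $(l,\mathcal I)$ that occur in every neighbourhood of $q^*$. For each of them, the multipliers tend to a limit $\nu^*$ as $x\to q^*$, and $\nu^*\ge0$ under (K2). Put

$$A=DF_l(q^*)+\sum_{i\in\mathcal I}\nu_i^*\nabla^2h_i(q^*),\qquad W=\{\nabla h_i(q^*):i\in\mathcal I\}^\perp,$$

and let $P$ be the projector onto $W$. The maximality of $\mathcal I$ gives $W\subset V$, so $I+A$ is coercive on $W$. By the implicit function theorem, (15) has a locally unique $C^\infty$ solution $p=J_{l,\mathcal I}(x)$. These finitely many mappings are pieces of $J$, and

$$DJ_{l,\mathcal I}(q^*)=(I+PAP)^{-1}P.$$

The range of $I-DJ_{l,\mathcal I}(q^*)$ is $W^\perp\oplus\operatorname{ran}(PAP)$. Under (K1), $PAP$ is a finite-rank perturbation of $DF_l(q^*)$, so this range is closed. Under (K2), closedness is automatic. Theorem 2(i) now applies.

In case (a), take $F$ as its only piece. Strict complementarity forces $\mathcal I$ to be the full active set at $q^*$, so $J$ has a single piece. In case (b), $J=(I+F)^{-1}$ and $\|DJ\|\le1$. Repeated differentiation shows that each derivative of $J$ is bounded on bounded sets. Theorem 2(ii) applies in both cases. □

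Next, let $F$ be monotone on $\mathcal K$ and $L$-Lipschitz on $\mathcal E$. The bifunction $\langle F(x),y-x\rangle$ satisfies (Ψ1)–(Ψ4) with $c_1=c_2=L/2$. Method (2) is Algorithm 1 with $\theta=0$ and $\mu=\beta=1$. Define the residual

$$r(x)=\operatorname{dist}\big(0,F(x)+N_{\mathcal K}(x)\big),$$

which equals $\|F(x)\|$ when $\mathcal K=\mathcal E$.

**Corollary 2.** *Let $\{u_n\}$ be generated by (2) with $0<\lambda<1/L$. If $F$ is piecewise $C^\infty$ at a solution satisfying (K1) or (K2), then*

$$r(u_n)=O(n^{-\gamma})\quad\text{for every }\gamma<3/4.$$

*In cases (a) and (b) of Corollary 1, this holds for every $\gamma<11/12$.*

**Proof.** The residual is nonincreasing by [8]. We include a short proof, following the approach in [9]. For $n\ge1$, choose $a\in F(u_n)+N_{\mathcal K}(u_n)$ with $\|a\|=r(u_n)$, and put

$$b=\frac{u_n-v_n}\lambda,\qquad d=\frac{u_n-u_{n+1}}\lambda,\qquad a'=d+F(u_{n+1})-F(v_n).$$

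The vectors $a-F(u_n)$, $b-F(u_n)$ and $a'-F(u_{n+1})$ are normal to $\mathcal K$ at $u_n$, $v_n$ and $u_{n+1}$, respectively. Test their normal cone inequalities at $v_n$, $u_{n+1}$ and $u_n$. Adding $\langle F(u_n)-F(u_{n+1}),d\rangle\ge0$ gives

$$\langle a,b\rangle+\langle b,d-b\rangle-\langle a',d\rangle\ge0.$$

Equivalently,

$$\|a'\|^2\le\|a\|^2-\|a-b\|^2-\|b-d\|^2+\|a'-d\|^2.$$

Since $\|a'-d\|\le\lambda L\|b-d\|$, we get $r(u_{n+1})\le\|a'\|\le r(u_n)$. Also $\|a'\|\le Cs_n$. Hence $n\,r(u_{2n})^2\le C\sum_{i\ge n}s_i^2$, and Corollary 1 completes the proof. □

Finally, a mapping $S$ is a $\kappa$-strict pseudocontraction, with $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2.$$

**Corollary 3.** *Let $S:\mathbb R^d\to\mathbb R^d$ be a $\kappa$-strict pseudocontraction with a fixed point, and let $x_{n+1}=(1-\alpha)x_n+\alpha Sx_n$ with $0<\alpha<1-\kappa$. If $S$ is piecewise $C^\infty$ at one fixed point, then $\|x_n-Sx_n\|=O(n^{-\gamma})$ for every $\gamma<3/4$. If $S$ is $C^\infty$, this holds for every $\gamma<11/12$.*

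**Proof.** The mapping $(1-\alpha)I+\alpha S$ is averaged with $\nu=(1-\kappa-\alpha)/\alpha$. Apply Theorem 1. □

## 5. Sharpness and Examples

Throughout this section,

$$\ell_j=4^{-j},\qquad\Omega_1=\tfrac12,\qquad\Omega_{j+1}=\exp(-\Omega_j^{-3}).$$

Note that $\sum_{m\ge j}\Omega_m\le2\Omega_j$, and that both $\ell_j$ and $\Omega_{j-1}$ equal $\Omega_j^{o(1)}$.

**Theorem 3.** *Let $\gamma^*=11/12$ or $\gamma^*=3/4$. There are integers $N_j\to\infty$ and a monotone Lipschitz operator $F:\mathbb R^3\to\mathbb R^3$ with $F(0)=0$ that have the following properties.*

*(i) $F$ is $C^\infty$ if $\gamma^*=11/12$, and has two $C^\infty$ pieces if $\gamma^*=3/4$.*

*(ii) Apply Algorithm 1 to $f(x,y)=\langle F(x),y-x\rangle$ on $\mathcal K=\mathbb R^3$, with any admissible initialization parameters. There is a nonempty open set of starting points $u_{-1}=u_0$ from which every run satisfies*

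$$\min_{n\le N_j}\min\{\|F(u_n)\|,\|\rho_n-v_n\|\}\ge N_j^{-\gamma^*-o(1)}\qquad\text{and}\qquad\sum_n\|u_{n+1}-u_n\|=\infty.$$

*Hence neither exponent in Theorem 2 or Corollary 2 can be increased.*

**Proof.** *Step 1: the operator.* Write points of $\mathbb R^3$ as $(y,\zeta)\in\mathbb R\times\mathbb C$. Choose $C^\infty$ functions $\phi,\psi:\mathbb R\to[0,1]$ as follows. The function $\phi$ vanishes on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has positive derivative on $(0,1)$. The function $\psi$ equals $1$ on $[2,3]$ and vanishes outside $[3/2,7/2]$.

Put $p=3/2$ in the smooth case and $p=2$ in the piecewise smooth case. For a large constant $M$, define

$$\omega(y)=\sum_j\Omega_j\phi\Big(\frac y{\ell_j}-2\Big),\qquad\kappa(y)=\sum_j\Omega_j\psi\Big(\frac y{\ell_j}\Big)^2,\qquad b(y)=M\sum_j\frac{\Omega_j^p}{\ell_j}\phi\Big(\frac{y-\ell_j}{3\ell_j}\Big).$$

These series converge uniformly with all derivatives, and their sums vanish for $y\le0$. Let

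$$h(y,\zeta)=\begin{cases}|\zeta|^4,&p=3/2,\\ \max\{|\zeta|^2-\omega(y),0\},&p=2,\end{cases}\qquad\sigma=\kappa+h+i\omega,\qquad F_0(y,\zeta)=\big(b(y),\sigma(y,\zeta)\zeta\big).$$

Since $h$ is nondecreasing in $|\zeta|$, the quadratic form of $DF_0$ at a vector $(t,\xi)$ is, almost everywhere, at least

$$b't^2-|\partial_y\sigma|\,|\zeta|\,|t|\,|\xi|+(\kappa+h)|\xi|^2. \tag{16}$$

Outside the intervals $I_j=[3\ell_j/2,7\ell_j/2]$ we have $\partial_y\sigma=0$, so (16) is nonnegative. On $I_j$, write $\psi=\psi(y/\ell_j)$. Then

$$|\partial_y\sigma|^2\le C\frac{\Omega_j^2\psi^2}{\ell_j^2},\qquad b'\ge cM\frac{\Omega_j^p}{\ell_j^2},\qquad\kappa+h\ge\tfrac12\Omega_j^{2-p}\psi^2|\zeta|^2.$$

The last inequality follows from the arithmetic–geometric mean inequality when $p=3/2$, and from $\omega\le2\Omega_j$ when $p=2$. For large $M$, we get $|\partial_y\sigma|^2|\zeta|^2\le4b'(\kappa+h)$, so (16) is again nonnegative. As $F_0$ is locally Lipschitz, it is monotone.

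To obtain a globally Lipschitz operator, put $F=\chi F_0+M'\nabla\Theta$. Here $\chi$ is smooth, compactly supported and equal to $1$ on $B_2$. The function $\Theta$ is smooth and convex, vanishes on $B_1$, and has a bounded Hessian that is at least $I$ outside $B_2$. If $M'$ exceeds the Lipschitz constant of $\chi F_0$, then $F$ is monotone. It satisfies (i) and equals $F_0$ on $B_1$.

*Step 2: the coordinates change slowly.* The algorithm reads

$$v_n=\rho_n-\lambda_nF(\rho_n),\qquad u_{n+1}=\rho_n-\alpha_nF(v_n).$$

By Lemma 5,

$$\|u_{n+1}\|\le\|\rho_n\|\le\|u_n\|+\min\{\epsilon_n,\|u_n\|+\|u_{n-1}\|\}.$$

Hence $\sup_n\|u_n\|\le3^m\|u_0\|+\sum_{n\ge m}\epsilon_n$ for every $m$. Fix a small $\varepsilon>0$ with $\sqrt\varepsilon\le(1-\theta)/200$. If $\|u_0\|$ is small enough, all the points $u_n,\rho_n,v_n$ lie in a neighbourhood of $0$ where $F=F_0$, $|\sigma|\le\varepsilon$ and $|b(y)|\le\varepsilon|y|$. Take any such $u_0=(y_0,\zeta_0)$ with $y_0>0$ and $\zeta_0\ne0$, and write $u_n=(y_n,\zeta_n)$.

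For either coordinate $x_n\in\{y_n,\zeta_n\}$, we claim that

$$|x_n-x_{n-1}|\le\sqrt\varepsilon\,|x_n|. \tag{17}$$

This holds for $n=0$. If it holds for $n$, then $x_{n+1}=(1+\pi)x_n$ with $|\pi|\le\theta\sqrt\varepsilon+O(\varepsilon)$. For small $\varepsilon$, this gives $|\pi/(1+\pi)|\le\sqrt\varepsilon$, completing the induction. Likewise, the coordinates of $\rho_n$, $v_n$ and $u_{n+1}$ differ from those of $u_n$ by a relative amount at most $1/100$. In particular, $y_n>0$ and $\zeta_n\neq0$. Moreover,

$$y_n-y_{n+1}=\theta_n(y_{n-1}-y_n)+\alpha_nb(y(v_n)), \tag{18}$$

so $y_n$ decreases and $y(v_n)\le y(\rho_n)\le y_n$.

We shall twice use the following fact. If $e_n\ge0$ and $e_{n+1}\le\theta e_n+K$ for $m\le n<m'$, then

$$\sum_{n=m}^{m'}e_n\le\frac{e_m+(m'-m)K}{1-\theta}. \tag{19}$$

*Step 3: a long phase with constant frequency.* Put $N_j=\lceil\ell_j^3\Omega_j^{-p}\rceil$ and let $j$ be large. Let $n_j$ be the first index with $y_n\le5\ell_j$. For $n<n_j$, the first coordinates of $u_n,\rho_n,v_n$ exceed $9\ell_{j-1}/8$. Thus

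$$b\ge c\,\Omega_{j-1}^2\quad\text{at }u_n,\rho_n,v_n\qquad(n<n_j). \tag{20}$$

By (18), $n_j\le C\Omega_{j-1}^{-2}$. Consequently,

$$|\zeta_{n_j}|\ge2^{-n_j}|\zeta_0|\ge\Omega_j^{o(1)}. \tag{21}$$

Once $y_n\le4\ell_j$, the last term in (18) is at most $C\Omega_j^p/\ell_j$. Apply (19) to $e_n=y_{n-1}-y_n$, starting at the first such index. By (17), up to time $N_j$ the sequence $y_n$ falls below $4\ell_j$ by at most

$$\frac{4\sqrt\varepsilon\,\ell_j+C\ell_j^2}{1-\theta}\le\frac{\ell_j}4.$$

For $n_j\le n\le N_j$, the first coordinates of $u_n,\rho_n,v_n$ therefore lie in $[7\ell_j/2,6\ell_j]$. On this interval, $\kappa=0$ and $\Omega_j\le\omega\le2\Omega_j$.

*Step 4: the amplitude persists.* Put $a=\Omega_j^{3/8}$ if $p=3/2$, and $a=\frac12\Omega_j^{1/2}$ if $p=2$. By (21), $|\zeta_{n_j}|>a$.

Suppose that $n_j\le n\le N_j$ and $|\zeta_n|\le a$. Then $\operatorname{Re}\sigma=h\le C\Omega_j^p$ and $|\sigma|\le C\Omega_j$ at both $\rho_n$ and $v_n$. In the formula

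$$\zeta_{n+1}=\big[1-\alpha_n\sigma(v_n)(1-\lambda_n\sigma(\rho_n))\big]\,\zeta(\rho_n),$$

the bracket therefore has real part at least $1-C\Omega_j^p$. With $e_n=\max\{|\zeta_{n-1}|-|\zeta_n|,0\}$, the triangle inequality gives $|\zeta(\rho_n)|\ge|\zeta_n|-\theta e_n$. Hence

$$e_{n+1}\le\theta e_n+C\Omega_j^pa.$$

Consider a maximal run of consecutive indices in $[n_j,N_j]$ with $|\zeta_n|\le a$. Just before it, the amplitude exceeds $a$. By (17) and (19), the total loss from that point to the end of the run is at most $(\sqrt\varepsilon+C\ell_j^3)a/(1-\theta)\le a/2$. Thus $|\zeta_n|\ge a/2$ throughout $[n_j,N_j]$.

Together with (20), this shows that $\|F\|\ge c\,\Omega_ja$ at $u_n,\rho_n,v_n$ for all $n\le N_j$. Now $\Omega_ja$ has order

$$\Omega_j^{11/8}=(\Omega_j^{-3/2})^{-11/12}\qquad\text{or}\qquad\Omega_j^{3/2}=(\Omega_j^{-2})^{-3/4},$$

respectively. Since $N_j=\Omega_j^{-p+o(1)}$, the residual bound follows. Finally,

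$$\sum_{n\le N_j}\|u_{n+1}-u_n\|\ge N_j^{1-\gamma^*-o(1)}-\sum_n\epsilon_n\to\infty.\qquad\square$$

The remaining examples concern (2) on the whole space, with $0<\lambda\le1/(2L)$. They show that no exponent above $1/2$ survives if piecewise smoothness, monotonicity or the range condition is dropped.

**Example 1** (Lipschitz operator). On $\mathbb C$, put $r=|\zeta|$, $t=\min\{\max\{r-1,0\},1\}$ and $H(\zeta)=(3t/r+it^2)\zeta$, with $H(0)=0$. For $1<r<2$, the symmetric part of $DH$ in the polar frame is

$$\begin{pmatrix}3&rt\\ rt&3t/r\end{pmatrix}.$$

It is positive semidefinite because $r^3t\le9$. For $r<1$ and $r>2$, it is diagonal and nonnegative. Hence $F(\zeta)=\sum_j\Omega_j^2H(\zeta/\Omega_j)$ is monotone and Lipschitz.

For $2\Omega_j\le r\le\Omega_{j-1}$, we have $F(\zeta)=b_j\zeta/r+i\omega_j\zeta$ with $0\le b_j\le6\Omega_j^2$ and $\Omega_j\le\omega_j\le2\Omega_j$. Let $u_0\ne0$ and let $j$ be large. Always $|u_n|/4\le|u_{n+1}|\le|u_n|$. While $\Omega_{j-1}/16\le|u_n|\le\Omega_{j-1}/2$, one step lowers $|u_n|$ by at most $C\Omega_j^2$. Therefore $|u_n|\ge\Omega_{j-1}/16$ for $n\le N=\lfloor c\,\Omega_{j-1}\Omega_j^{-2}\rfloor$. For these $n$,

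$$|F(u_n)|\ge\Omega_j|u_n|\ge N^{-1/2-o(1)}.$$

**Example 2** (Pseudomonotone operator). On $\mathbb C$, let $F(\zeta)=i\omega(\zeta)\zeta$, where $\omega(\zeta)=e^{-1/|\zeta|^2}$ and $\omega(0)=0$. This operator is $C^\infty$ and Lipschitz. It is pseudomonotone because, away from $0$, it is a positive multiple of the skew mapping $\zeta\mapsto i\zeta$. The iterates converge to its only zero [3].

Let $u_0\ne0$, and suppose that $|F(u_n)|=O(n^{-\gamma})$ for some $\gamma>1/2$. Since $\omega=|F|^{1-o(1)}$ near $0$, we get $\sum\omega(u_n)^2<\infty$. From $|F(v_n)|\le2|F(u_n)|$ and $|v_n|\ge|u_n|$, we also have $\omega(v_n)\le2\omega(u_n)$. But

$$|u_{n+1}|\ge\big(1-\lambda^2\omega(u_n)\omega(v_n)\big)|u_n|,$$

so $|u_n|$ stays bounded away from $0$. This is a contradiction.

**Example 3** (Range not closed). On the complex sequence space $\ell^2$, regarded as a real Hilbert space, let $F(\zeta)=(i2^{-j}\zeta_j)_{j\ge1}$ and $u_0=(1/j)_{j\ge1}$. This operator is linear and monotone. Each step multiplies the modulus of the $j$th coordinate by at least $1-\lambda^24^{-j}$. For $n=4^j$, it follows that

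$$\|F(u_n)\|\ge\frac{c\,2^{-j}}j=n^{-1/2-o(1)}.$$
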